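# On the Benefit of Sliding in Nearest Neighbor Searching with Data on a Random Flat

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sliding-midpoint method builds a kd-tree by bisecting cells. When a cut would leave one side empty, it slides the cut until it meets a data point. Sliding was introduced to keep the tree small. For data on a $k$-flat in $\mathbf R^d$, Maneewongvatana and Mount showed that a nearest neighbor search in the canonical form of this tree visits $O(d^{k+2})$ leaves in expectation. In their analysis sliding only adds to the cost. We ask whether it actually helps the search.

We show that on a random flat it removes $k$ from the exponent. Fix $k\ge 3$ and $\varepsilon>0$. Orient the flat uniformly at random, translate the root cube at random, and draw $n$ data points and the query from a density bounded above and below on a ball of the flat. Suppose that $n$ is a sufficiently large fixed power of $d$, or that $n\to\infty$ first. Then, with probability tending to 1 as $d\to\infty$, the Euclidean nearest neighbor ball meets between $d^{1-\varepsilon}$ and $d^{1+\varepsilon}$ leaves. In the same setting it meets at least $d^{k/3-o(1)}$ nonempty leaves if the cuts do not slide, and the best that any splitting method achieves is $d^{k/(k+2)+o(1)}$.

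**Keywords:** Nearest neighbor searching, kd-trees, sliding-midpoint splitting, intrinsic dimension, probabilistic analysis.

## 1 Introduction

A kd-tree stores a set $S$ of $n$ points of $\mathbf R^d$ by cutting space recursively with axis-orthogonal hyperplanes. To find the point of $S$ nearest to a query $q$, the search examines the leaves whose cells meet the *nearest neighbor ball*, the smallest closed ball about $q$ that contains a data point. We call the number of these leaves the *cost* of the query. Distances are Euclidean, and a leaf holds at most one point.

Maneewongvatana and Mount [MM01] studied this cost when the data and the query lie on a $k$-dimensional flat. Their tree, the *canonical sliding-midpoint* tree, uses the cuts of a quadtree, except that a cut with all the points on one side slides up to the first of them. They proved an expected cost of $O(d^{k+2})$, and observed slower growth with $d$ in their experiments. Their proof counts the cuts as though none had slid, and then pays a factor of $2d$ for sliding.

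Sliding has a second effect, which that proof does not use. Each slide moves a face of a cell closer to the data inside it, and so possibly farther from the query. One such face is worth very little, because a typical coordinate axis is almost orthogonal to the flat. But there are $d$ axes. This suggests the question of whether sliding, on balance, makes the search cheaper or more expensive.

We answer this for a randomly oriented flat and a randomly translated root cube, with data and query drawn from a bounded density on a ball of the flat. The dimension $k\ge3$ is fixed, and each bound below holds with probability tending to 1 as $d\to\infty$.

| Splitting method | Cost | Number of points |
|---|---|---|
| Canonical sliding-midpoint (Theorem 4.1) | between $d^{1-\varepsilon}$ and $d^{1+\varepsilon}$, for fixed $\varepsilon\le 1/12$ | $n=\lceil d^\alpha\rceil$ for fixed $\alpha\ge4k^3/\varepsilon$, or $n\to\infty$ first |
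| Midpoint, without sliding (Theorem 5.1) | at least $d^{k/3-o(1)}$ | $n\ge d^{2k}$ |
| Best possible (Theorems 5.2 and 5.3) | $d^{k/(k+2)+o(1)}$ | $n\ge d^{2k}$ |

The first line is our main result. It concerns the tree of [MM01] without modification, and its exponent does not grow with $k$. The second line shows that sliding is responsible. The third shows that no splitting method can lower the exponent by more than $2/(k+2)$.

Section 2 discusses earlier work, and Section 3 defines the trees and the model. Section 4 analyzes the canonical sliding-midpoint tree, and Section 5 treats the other methods. Section 6 states what remains open.

## 2 Prior Work

The kd-tree is due to Bentley [Ben75]. Friedman, Bentley and Finkel [FBF77] analyzed its use for nearest neighbor searching with full-dimensional data. Sliding first appeared in the ANN library [MA97]. Its packing properties were established in [MM99], and Arya and Fu [AF03] analyzed its expected time for approximate queries in fixed dimension.

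The closest work to ours is [MM01]. We know of no published improvement of its $O(d^{k+2})$ bound. That bound holds in expectation and needs no randomness in the flat or the root, so our result does not replace it for worst-case flats.

Several papers show that trees adapt to intrinsic dimension in other senses. Dasgupta and Freund [DF08] bound the rate at which cell diameters decrease in random projection trees, and Vempala [Vem12] does so for kd-trees on randomly rotated data. Dasgupta and Sinha [DS13] bound the probability that a search without backtracking in a randomized tree misses the nearest neighbor. These results do not count the cells that meet the nearest neighbor ball. Structures such as cover trees [BKL06] prune by distances between data points, and our lower bounds do not apply to them.

Zvedeniouk and Chawla [ZC10] use the fact that the distance to a splitting plane underestimates the distance along the data, and they change the pruning test to compensate. Bazzani and Dasgupta [BD26] prove lower bounds for median kd-trees on full-dimensional data from the observation that a cell with few cuts is close to the query. Theorem 5.2 uses an observation of the same kind. Random translation of a quadtree is a standard device; see, for example, [Aro98].

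## 3 Background

Each node of a kd-tree has a closed rectangular *cell*, cut from the root cell by the hyperplanes of its ancestors. Our root cell is a cube of side $s_0$. Both methods below proceed in *steps* $(\ell,i)$, taken in lexicographic order. Here $\ell=1,2,\ldots$ is the *level* and $1\le i\le d$. Each node carries a *box*, initially the root cube, and step $(\ell,i)$ considers the hyperplane $H$ that bisects the box in coordinate $i$. After level $\ell$ the boxes are cubes of the *level-$\ell$ grid*, which has spacing $s_\ell=2^{-\ell}s_0$. These grids are nested. A node with fewer than two points is a leaf.

**Midpoint:** The node is cut by $H$. Cells and boxes coincide.

**Canonical sliding-midpoint:** There are three cases.

- If $H$ misses the interior of the cell, no cut is made, and the box is replaced by the half containing the cell. (This is the passage to the smallest enclosing midpoint box in [MM01].)
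- If the node has points on both sides of $H$, it is cut by $H$, and each child receives its half of the box.
- Otherwise, suppose all its points lie above $H$. The cut is made through the lowest of them. That point is *peeled* off into the lower child, which is a leaf. The upper child receives the other points and the upper half of the box. We say that the *lower $i$-face slides*. The case of points below $H$ is symmetric.

**The model.** Fix $k\ge3$ and constants $0<c_1\le c_2$. Let $F$ be a uniformly random $k$-dimensional subspace of $\mathbf R^d$, and let $X$ be the ball of $F$ with radius $R=n^{1/k}$ about the origin. The $n$ data points and the query $q$ are drawn independently from a density on $X$ lying between $c_1/\mathrm{vol}(X)$ and $c_2/\mathrm{vol}(X)$. The root cube is $z+[-2R,2R]^d$, where $z$ is uniform in $[-R,R]^d$ and independent of everything else. For every $\ell\ge1$, the $d$ offsets of the level-$\ell$ grid are therefore independent and uniform. We always assume $n\ge d^{2k}$, and we ignore degeneracies of probability zero.

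Put
$$\Lambda=\log_2d,\qquad \lambda=\Lambda^2,\qquad L_\ell=s_\ell/\sqrt d .$$
We will see that $L_\ell$ is roughly the size of the section of a level-$\ell$ cube by $F$. Implied constants may depend on fixed parameters such as $k,c_1,c_2$ and $\varepsilon$, but not on $d$ or $n$. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$, uniformly in $n$.

Let $B(x,r)$ denote a ball of $\mathbf R^d$, and let $B_F(x,r)$ be its intersection with $F$. A ball of $F$ with radius $r$ contains at most $c_2r^k$ data points in expectation, and at least $c_1r^k$ if it lies in $X$. Since $d^{3/2}\le\lambda L_1=o(R)$, w.h.p.
$$B_F(q,\lambda L_1)\subseteq X\qquad\text{and}\qquad 1/\lambda\le \mathrm{dist}(q,S)\le\lambda. \tag{1}$$

Let $u_i$ be the projection of the $i$th coordinate vector onto $F$. Then $x_i=\langle u_i,x\rangle$ for $x\in F$, and $\sum_i|u_i|^2=k$. Identify $F$ with $\mathbf R^k$ by a random orthonormal basis. Fix a finite family of circular cones of half-angle $\pi/6$ that covers $\mathbf R^k$; the word *cone* refers to this family. Vectors $u,v$ in the same cone satisfy $\langle u,v\rangle\ge|u||v|/2$, and every closed halfspace through the origin contains a cone.

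**Lemma 3.1.** *There is a constant $c>0$ such that, for each fixed $\delta\in[0,1/(2k)]$, w.h.p. the following hold for every cone $C$.*

*(a) Every $i$ has $|u_i|\le\lambda/\sqrt d$.*

*(b) For every integer $m\in[\lambda,d]$, at least $cm$ indices $i\le m$ have $u_i\in C$ and $|u_i|\ge d^{-1/2}$.*

*(c) There are at least $cd^{1-k\delta}$ indices in the class*
$$J(C,\delta)=\{\,i>d/2:\ u_i\in C,\ \ d^{-1/2-\delta}\le|u_i|\le2d^{-1/2-\delta}\,\}.$$

**Proof** Let $A$ be a $d\times k$ standard Gaussian matrix with rows $a_i$. We may take $u_i=Ma_i/\sqrt d$, where $M=(A^TA/d)^{-1/2}$ tends to the identity in probability. Part (a) follows from the Gaussian tail bound. Consider the event that $a_i$ is within angle $\pi/12$ of the axis of $C$ and $1.2d^{-\delta}\le|a_i|\le1.8d^{-\delta}$. These events are independent and have probability $\Omega(d^{-k\delta})$. When $M$ is close to the identity, they imply the conditions on $u_i$ in (c), and for $\delta=0$ those in (b). Chernoff's bound, with a union bound over $m$, gives (b) and (c). □

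From now on we fix a flat with these properties, for the finitely many values of $\delta$ that we use. Our w.h.p. estimates are uniform over such flats.

For $x\in F$, let $Q_\ell(x)$ be the set of points of $F$ that lie in the same level-$\ell$ grid interval as $x$ in every coordinate $j\le d/2$. It contains the section by $F$ of the level-$\ell$ cube of $x$.

**Lemma 3.2.** *Let $x\in F$ be independent of $z$, and let $\ell\ge1$ and $r>0$.*

*(a) The ball $B_F(x,r)$ lies in a single level-$\ell$ cube with probability $1-O(r/L_\ell)$.*

*(b) With probability $1-O(1/\lambda)$ it meets $O((1+\lambda r/L_\ell)^k)$ level-$\ell$ cubes.*

*(c) We have $Q_\ell(x)\subseteq B(x,\lambda L_\ell)$, except with probability $e^{-\Omega(\lambda)}=d^{-\omega(1)}$.*

**Proof** The expected number of level-$\ell$ hyperplanes meeting $B_F(x,r)$ is $\sum_i2r|u_i|/s_\ell\le2\sqrt k\,r/L_\ell$. Markov's inequality gives (a). It also gives (b), because $m$ hyperplanes divide $F$ into $O((1+m)^k)$ regions [Ede87].

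For (c), suppose that $y\in Q_\ell(x)$ has $|y-x|>\lambda L_\ell$, with $y-x$ in the cone $C$. Lemma 3.1(b) provides $\Omega(d)$ indices $j\le d/2$, depending only on $C$, for which $y_j-x_j\ge\lambda s_\ell/(2d)$. In none of these coordinates does the grid have a hyperplane within $\lambda s_\ell/(2d)$ above $x$. This has probability $(1-\lambda/(2d))^{\Omega(d)}$. Now sum over the cones. □

**Lemma 3.3.** *In the canonical sliding-midpoint tree, a node with box $D$ holds all but at most $2d$ points of $S\cap D$.*

**Proof** A missing point was peeled at an ancestor, say by the lower $i$-face. Any later slide of that face is caused by a hyperplane above the peeled point, and the box then becomes the half above that hyperplane. So for each of the $2d$ faces, only the point it peeled last can lie in $D$. □

Suppose that the level-$\ell$ cube of $q$ contains at least $2d+2$ data points. By Lemma 3.3 and induction on the steps, there is a path from the root whose boxes are those containing $q$, and it continues through level $\ell$ with at least two points in each node. We call it the *query path*.

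## 4 Sliding on a Randomly Oriented Flat

Here is an outline of the proof.

1. Consider a cell whose points are at distance $t$ from $q$. A typical face that separates them from $q$ contributes at most about $t^2/d$ to the squared distance from $q$ to the cell. If nearly $d$ faces have slid recently, then only cells whose points are near $q$ can meet the nearest neighbor ball.

2. After a face slides, it does not slide again until the grid has become finer by a factor of about $d$. If all the faces kept in step, there would be long stretches of levels with no slides.

3. The faces do not keep in step. A coordinate in $J(C,\delta)$ slides once every $(1+\delta)\Lambda$ levels or so. Different classes have different periods, and we show that some class slides in each of the short stretches of levels that matter.

We need only the lower faces in coordinates $i>d/2$. We first describe how such a face would behave on the query path if the data filled $F$.

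Fix $i>d/2$, and call $q_i-x_i$ the *depth* of a point $x$. Let $h_\ell$ be the depth of the lower $i$-face of the level-$\ell$ cube of $q$. Thus $h_\ell$ equals $h_{\ell-1}$ or $h_{\ell-1}-s_\ell$, and for $\ell\ge1$ it is uniform on $[0,s_\ell]$. Take the box containing $q$ just before step $(\ell,i)$, drop its two constraints in coordinate $i$, and intersect with $F$. Call the result $P_\ell$, and let $G_\ell$ be the greatest depth of a point of $P_\ell$. The set $P_\ell$ contains the section of the level-$\ell$ cube of $q$ and is contained in $Q_\ell(q)$. The sequence $G_\ell$ is nonincreasing and does not depend on $z_i$.

Set $g_0=h_0$. If $h_\ell<g_{\ell-1}$, we say that $i$ *moves* at level $\ell$, and we set $g_\ell=\min(h_\ell,G_\ell)$. Otherwise we set $g_\ell=g_{\ell-1}$. By induction,
$$\min(h_\ell,G_\ell)\le g_\ell\le h_\ell\qquad(\ell\ge1). \tag{2}$$

Let $\tau$ be the last level with $L_\tau\ge d^{0.6}$. Let $\gamma_\ell$ be the depth of the actual lower $i$-face on the query path after level $\ell$. Call $i$ *faithful* if the query path continues through level $\tau$ and, for all $m\ge1$, we have $h_m<\gamma_\tau$ if and only if $h_m<g_\tau$.

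**Lemma 4.1.** *Each $i>d/2$ is faithful w.h.p., uniformly in $i$.*

**Proof** For $1\le\ell\le\tau$ put $\rho_\ell=L_\ell^{0.95}$ and $\eta_\ell=L_\ell^{-1/4}$. Any fixed negative power of $L_\ell$ sums to $o(1)$ over these levels. We claim that w.h.p. the following hold for all of them.

(i) The ball $B_F(q,\rho_\ell)$ lies in the level-$\ell$ cube of $q$, and $P_\ell\subseteq Q_1(q)\subseteq X$.

(ii) No $h_m$ with $m\ge1$ lies in $[(1-2\eta_\ell)G_\ell,\,G_\ell]$.

Statement (i) follows from Lemma 3.2 and (1). Since $\rho_\tau^k\gg d$, it also shows that w.h.p. the query path continues through level $\tau$. For (ii), condition on everything except $z_i$. The probability that $h_m$ lies in the interval is zero if $s_m<G_\ell/2$, and is otherwise at most $2\eta_\ell G_\ell/s_m$. The sum over $m$ is at most $8\eta_\ell$.

Assume (i) and (ii). We choose a *test ball* for each level, omitting the subscript $\ell$. The convex set $P$ contains $B_F(q,\rho)$ and a point of depth $G$, and $G\ge\rho|u_i|$. Hence, for every $y\in[0,(1-\eta)G]$, it contains a ball of radius $\eta\rho$ centered at depth $y$. Depths in this ball differ from $y$ by at most $\eta\rho|u_i|\le\min(\eta G,s/2)$. By (ii) there are two cases.

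- If $h>G$, take $y=(1-\eta)G$. The depths in the test ball lie in $[(1-2\eta)G,G]$.
- If $h<(1-2\eta)G$, take $y=h+\eta\rho|u_i|$. The depths lie in $[h,h+s]$.

The test ball is determined by $q$ and $z$, and lies in $X$. Its expected number of data points is at least $c_1L^{0.7k}\ge c_1L^{2.1}\gg d$. By Chebyshev's inequality it contains more than $2d$ points, except with probability $O(L^{-2})$. So w.h.p. all the test balls do.

We now show by induction on $\ell\le\tau$ that $h_m<\gamma_\ell$ if and only if $h_m<g_\ell$, for all $m\ge1$. For $\ell=0$ we have $\gamma_0=g_0$. If $i$ does not move at level $\ell$, then $h_\ell\ge\gamma_{\ell-1}$. The hyperplane of step $(\ell,i)$ is then either above $q$ or not above the lower face, and neither $\gamma$ nor $g$ changes.

If $i$ moves, then $h_\ell<\gamma_{\ell-1}\le h_{\ell-1}$. So the hyperplane has depth $h_\ell=h_{\ell-1}-s_\ell$ and crosses the cell. The test ball lies in the current box, and by Lemma 3.3 the node holds one of its points. In the first case above, all the points of the node are above the hyperplane. The face slides to a depth in $[(1-2\eta_\ell)G_\ell,G_\ell]$, while $g_\ell=G_\ell$, and (ii) gives the claim. In the second case there are points on both sides of the hyperplane, and $\gamma_\ell=h_\ell=g_\ell$. □

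Next we show that moves are almost periodic. Call $i$ *regular* on an interval $I$ of levels if, for all $\ell\in I$,
$$s_\ell/\lambda\le h_\ell\le s_\ell-s_\ell/\lambda\qquad\text{and}\qquad |u_i|L_\ell/\lambda\le G_\ell\le\lambda|u_i|L_\ell .$$

**Lemma 4.2.** *Let $I$ be an interval of $O(\Lambda)$ levels. Each $i>d/2$ is regular on $I$ w.h.p., uniformly in $i$ and in the position of $I$. If $i\in J(C,\delta)$ is regular on $I$, then each of the following happens unless $I$ ends first.*

*(a) After a move at a level $\ell\in I$, the next move is at level $\ell+(1+\delta)\Lambda+O(\log\lambda)$.*

*(b) There is a move among the first $2\Lambda$ levels of $I$. If $I$ begins at level 1, there is one among the first $O(\log\lambda)$ levels.*

**Proof** By Lemma 3.2(a) and (c), regularity fails at a given level with probability $O(1/\lambda)$, and $\Lambda/\lambda\to0$.

Suppose that $i$ is regular and its current value is $g$. It cannot move at a level with $s_\ell\ge\lambda g$, and it must have moved by the first level with $s_\ell<g$. Also
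$$s_\ell d^{-1-\delta}/\lambda\le G_\ell\le2\lambda s_\ell d^{-1-\delta}<h_\ell .$$
So each move sets $g_\ell=G_\ell$, which gives (a). By (2), $g_\ell\ge G_\ell$ at the first level of $I$, which gives the first part of (b). Finally, if there is no move at level 1, then $g_1=h_1\ge s_1/\lambda$. □

Fix $0<\varepsilon\le1/12$, and put
$$\kappa=\varepsilon/(3k),\qquad w=\lceil\kappa\Lambda\rceil,\qquad \beta=\kappa/20 .$$
Note that $\kappa<0.01$ and $(k+2)\kappa<1$. Let $\Delta$ be a finite subset of $[0,\kappa/k]$. A level $\ell$ is *covered* for the cone $C$ if, for some $\delta\in\Delta$, at least a fraction $\beta$ of the class $J(C,\delta)$ moves at levels in $(\ell-w,\ell]$.

The next two lemmas supply covered levels. The first is used when $n$ is polynomial in $d$, and the second when $n\to\infty$.

**Lemma 4.3.** *Fix $t\ge k/\kappa+2$, and let $\ell=t\Lambda+O(1)$. There is a fixed $\delta\in[0,\kappa/k]$ such that, if $\delta\in\Delta$, then w.h.p. $\ell$ is covered for every cone.*

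**Proof** Let $N=\lfloor t-\kappa/2\rfloor$, and define $\delta$ by $N(1+\delta)=t-\kappa/2$. Then $\delta<1/N\le\kappa/k$. By Lemma 4.2 and Markov's inequality, w.h.p. at least half of $J(C,\delta)$ is regular on $[1,\ell]$. Each regular member makes its $(N+1)$st move at level $(t-\kappa/2)\Lambda+O(\log\lambda)$, which lies in $(\ell-w,\ell]$. □

For much larger $\ell$ the errors accumulate, and we lose track of when each coordinate moves. We show instead that most levels are covered whatever the history, and then that all late levels are about equally likely to be covered.

We use two standard facts [EW11]. The first is the Kronecker–Weyl theorem. If the coordinates of $\omega\in\mathbf R^b$ are linearly independent over the rationals, and $E$ is a product of arcs in $\mathbf R^b/\mathbf Z^b$, then the fraction of $t\in[0,T]$ with $a+t\omega\in E$ tends to the volume of $E$ as $T\to\infty$, uniformly in $a$. The second is that the map $\theta\mapsto2\theta$ on $\mathbf R^d/\mathbf Z^d$ is ergodic, so almost every orbit enters any given set of positive volume.

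**Lemma 4.4.** *For every $\zeta>0$ there is a finite $\Delta\subset(0,\kappa/k]$ with the following property. For all sufficiently large $d$ there is an $N$, depending on $d$ and $F$ but not on $n$, such that each level $\ell>N$ is covered for a given cone with probability at least $1-\zeta$.*

**Proof** Choose $b$ with $(1-\kappa/8)^b<\zeta/8$. Choose $\Delta=\{\delta_1,\ldots,\delta_b\}$ so that the numbers $1/(1+\delta_j)$ are linearly independent over the rationals. Given reals $a_1,\ldots,a_b$, call $t$ *exceptional* if
$$(t-a_j)\bmod(1+\delta_j)\notin[\kappa/2,\,3\kappa/4]\qquad\text{for all }j .$$
By the Kronecker–Weyl theorem we can fix $T>24/\zeta$ so that, whatever the $a_j$, less than a fraction $\zeta/8$ of $[0,T]$ is exceptional.

Let $I$ be any interval of $\lfloor T\Lambda\rfloor$ levels. Measure time from the start of $I$, in units of $\Lambda$ levels. W.h.p. at least half of each class $J(C,\delta_j)$ is regular on $I$. By Lemma 4.2, a regular member moves at the times $a+m(1+\delta_j)+o(1)$ for $m=0,1,\ldots$, until $I$ ends. Here $a\in[0,2]$ depends on the member. By the pigeonhole principle, for a fraction at least $\beta$ of the class, the residue of $a$ modulo $1+\delta_j$ lies in a common interval $[a_j,a_j+\kappa/4]$.

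Suppose that $t\in[3,T]$ is not exceptional for these $a_j$. Then for some $j$, all the selected members of $J(C,\delta_j)$ move between times $t-3\kappa/4-o(1)$ and $t-\kappa/4+o(1)$. A level at time $t$ is therefore covered. The exceptional times form a bounded number of intervals, so the fraction of levels at such times is at most $\zeta/8+o(1)$. The times before 3 account for at most another $\zeta/8+o(1)$. For large $d$, the expected fraction of uncovered levels in $I$ is thus at most $\zeta/2$. In particular, every such interval $I$ contains a level that is covered with probability at least $1-\zeta/2$.

Now fix $d$ and $F$. Let $\theta_\ell\in[0,1)^d$ be the position of $q$ in its level-$\ell$ cube, in units of $s_\ell$. For $\ell\ge1$ it is uniform, and $\theta_{\ell+1}=2\theta_\ell\bmod1$. For $\ell\ge2$, the ratios $h_\ell/s_\ell$ and $G_\ell/s_\ell$ are functions of $\theta_{\ell-1}$, and these functions depend on neither $\ell$ nor $n$.

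Say that $i$ is *reset* at level $\ell\ge2$ if $h_\ell<\min(h_{\ell-1},G_\ell)$. By (2) and the monotonicity of $G$, it then moves and $g_\ell=h_\ell$, whatever its history. A reset has positive probability, since $G_\ell$ is positive and does not depend on the $i$th coordinate of $\theta_{\ell-1}$. For $m\ge1$, let $e_N$ be the probability that some $i>d/2$ has no reset in $(m,m+N-w]$. This depends on neither $m$ nor $n$, and $e_N\to0$ by ergodicity.

Restart the recursion at level $m$, with $g_m=h_m$ for every $i$. It still satisfies (2). The probability $\varphi_N$ that it covers level $m+N$ depends on neither $m$ nor $n$. In each coordinate it agrees with the original recursion after a reset, so
$$|\Pr(m+N\text{ is covered})-\varphi_N|\le e_N\qquad\text{for all }m\ge1 .$$
Choose $N$ with $e_N\le\zeta/4$. The covering probabilities of any two levels beyond $N$ then differ by at most $\zeta/2$, and one of them is at least $1-\zeta/2$. □

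**Theorem 4.1.** *Fix $k\ge3$ and $0<\varepsilon\le1/12$. In the model of Section 3, let $p(d,n)$ be the probability that the cost in the canonical sliding-midpoint tree lies between $d^{1-\varepsilon}$ and $d^{1+\varepsilon}$. Then*

*(a) $\displaystyle\lim_{d\to\infty}p(d,\lceil d^\alpha\rceil)=1$ for every fixed $\alpha\ge4k^3/\varepsilon$, and*

*(b) $\displaystyle\lim_{d\to\infty}\liminf_{n\to\infty}p(d,n)=1$.*

**Proof** Let $j^*=\lfloor(0.6-1/k)/\kappa\rfloor$. For $0\le j\le j^*$ put
$$\ell_j=\tau+jw,\qquad M_j=L_{\ell_j}=\Theta(d^{0.6-j\kappa}).$$
Thus $M_{j^*}$ is $\Omega(d^{1/k})$ and $O(d^{1/k+\kappa})$. Let $I=[\tau,\ell_{j^*}]$.

In case (a) we have $\ell_j=t_j\Lambda+O(1)$, where $t_j=\alpha/k-1.1+j\kappa\ge k/\kappa+2$. By Lemma 4.3, for a suitable $\Delta$, w.h.p. the levels $\ell_1,\ldots,\ell_{j^*}$ are covered for all cones. In case (b), $\tau\to\infty$ with $n$. By Lemma 4.4 the same event has probability $1-O(\zeta)$ once $n$ is large. We will show that, apart from a further event of probability $o(1)$, it implies both bounds on the cost. The theorem follows by averaging over $F$, using Fatou's lemma and then letting $\zeta\to0$ in case (b).

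By Lemmas 4.1 and 4.2 and Markov's inequality, w.h.p. all but a fraction $\beta/2$ of each class is faithful and regular on $I$. So for each $1\le j\le j^*$ and each cone $C$, there are a $\delta\le\kappa/k$ and a set $K(j,C)\subseteq J(C,\delta)$ of size $\Omega(d^{1-k\delta})$ with this property: each $i\in K(j,C)$ is faithful, is regular on $I$, and moves at a level $m(i)\in(\ell_{j-1},\ell_j]$.

Let $\nu$ be the node on the query path after level $\tau$. By Lemma 3.2(c), w.h.p. its points lie in $B(q,\lambda M_0)$. The expected number of data points in this ball is polynomial in $d$. By the same lemma, w.h.p. each of them satisfies
$$Q_m(x)\subseteq B(x,\lambda L_m)\qquad\text{for all }m\in I. \tag{3}$$

*The slides take place throughout the subtree of $\nu$.* Let $i\in K(j,C)$. We claim that every node of this subtree that reaches step $(m(i),i)$ with at least two points slides its lower $i$-face at that step.

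The interval $I$ has at most $0.6\Lambda+O(1)$ levels, so by Lemma 4.2(a) the move at $m(i)$ is the only one in $I$. By faithfulness, $m(i)$ is the first level $m>\tau$ with $h_m<\gamma_\tau$. The points of $\nu$ differ from $q$ in coordinate $i$ by at most $\lambda M_0|u_i|=O(\lambda d^{0.1})$. By regularity, every grid hyperplane in coordinate $i$ of level at most $\ell_{j^*}$ is at distance $\Omega(\sqrt d/\lambda)$ from $q$. So in coordinate $i$, up to level $\ell_{j^*}$, all nodes of the subtree consider the same hyperplanes, and all their points are on the same side of each as $q$. Hyperplanes above $q$ leave the lower face unchanged. Those below $q$ miss the interior of the cell before level $m(i)$, and the one at level $m(i)$ crosses it. This proves the claim.

*Upper bound.* Call a node *live* if its cell meets $B(q,\lambda)$. By (1) it suffices to count live leaves.

Since $s_\tau\ge d^{1.1}$, w.h.p. no level-$\tau$ hyperplane meets $B(q,\lambda)$. A live leaf outside the subtree of $\nu$ must then have been peeled from the query path. If the lower $i$-face peels a live leaf, its depth becomes at most $\lambda$. It cannot slide again by level $\tau$, as that would need a grid hyperplane between it and $q$. The same holds for upper faces, so there are at most $2d$ such leaves. Within the subtree of $\nu$, the number of live leaves is at most one more than the number of live internal nodes.

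Put $r_0=\lambda M_0$, and $r_j=4\lambda M_{j-1}$ for $j\ge1$. We claim that a live node of the subtree that is split after level $\ell_j$ has all its points in $B(q,r_j)$. We know this for $j=0$. Let $j\ge1$, and suppose that the node holds a point $x$ with $|x-q|>r_j$. Let $C$ be a cone containing $x-q$. For each $i\in K(j,C)$, an ancestor slid its lower $i$-face to a point of $Q_{m(i)}(x)$. By (3), the $i$th coordinate is therefore at least
$$x_i-\lambda M_{j-1}|u_i|\ \ge\ q_i+\tfrac12|u_i||x-q|-\tfrac14|u_i||x-q|$$
throughout the cell. The squared distance from $q$ to the cell is thus at least
$$\sum_{i\in K(j,C)}\frac{|u_i|^2r_j^2}{16}=\Omega\big(d^{-(k+2)\delta}\lambda^2M_{j-1}^2\big)=\Omega(\lambda^2d^{1/k}),$$
using $(k+2)\delta<1/k$. So the node is not live, which proves the claim.

For $j<j^*$ we have $r_j/M_{j+1}=O(\lambda d^{2\kappa})$. By Lemma 3.2(b), w.h.p. $B_F(q,r_j)$ meets $O(\lambda^{2k}d^{2k\kappa})$ cubes of level $\ell_{j+1}$. Consider one of the $dw$ steps at levels in $(\ell_j,\ell_{j+1}]$. The nodes split at this step have boxes with disjoint interiors, each a union of level-$\ell_{j+1}$ cubes. Hence only $O(\lambda^{2k}d^{2k\kappa})$ of them are live.

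A subtree holding $m$ points has $m-1$ internal nodes. So the live nodes split after level $\ell_{j^*}$ number at most $|S\cap B(q,r_{j^*})|$, which w.h.p. is at most $\lambda r_{j^*}^k=O(\lambda^{k+1}d^{1+2k\kappa})$. Altogether the cost is at most $d^{1+2k\kappa+o(1)}\le d^{1+\varepsilon}$.

*Lower bound.* Choose $j$ with $0.35\le0.6-j\kappa\le0.36$. Since $k\ge3$, we have $j\le j^*$ and $(M_j/\lambda)^k\gg d$. So w.h.p. $B_F(q,M_j/\lambda)$ lies in the level-$\ell_j$ cube of $q$, and it contains at least $2d+2$ data points in each translated cone $q+C$. The query path then continues through level $\ell_j$. By Lemma 3.3, each of its nodes holds a point in every $q+C$. It therefore holds points on both sides of $q$ in every coordinate, and its cell contains $q$.

Fix a cone $C$. Each $i\in K(j,C)$ peels a leaf from the query path. The distance from $q$ to this leaf is the depth of the peeled point, which is at most
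$$G_{m(i)}\le\lambda|u_i|M_{j-1}=O(\lambda d^{-0.13})<1/\lambda .$$
By (1), these $\Omega(d^{1-\kappa})$ leaves all meet the nearest neighbor ball. □

## 5 Other Splitting Methods

We first show that the exponent grows with $k$ when the cuts do not slide, even if empty leaves are free.

**Theorem 5.1.** *In the model of Section 3, with $n\ge d^{2k}$, w.h.p. the nearest neighbor ball meets $\Omega(d^{k/3}/\lambda^{2k})$ nonempty leaves of the midpoint tree.*

**Proof** Choose $\ell$ with $\lambda^{-2}\le L_\ell<2\lambda^{-2}$, and let $t=d^{1/3}/\lambda^2$. Condition on $q$ and on one data point $x=q+v$ with $|v|\le t$. Let $D$ be the level-$\ell$ cube of $x$. By Lemma 3.2(c), w.h.p. $D\cap F\subseteq B(x,2/\lambda)$, and w.h.p. this ball contains no other data point. In that case the leaf cell of $x$ contains $D$.

Coordinate $i$ contributes to the distance from $q$ to $D$ only if a grid hyperplane separates $q_i$ from $x_i$. This has probability at most $|v_i|/s_\ell$, and the contribution to the squared distance is then at most $v_i^2$. By Lemma 3.1(a),
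$$\mathbf E\,\mathrm{dist}(q,D)^2\le\sum_i\frac{|v_i|^3}{s_\ell}\le\frac{\lambda t^3}{dL_\ell}\le\lambda^{-3}.$$
So w.h.p. the leaf of $x$ is within $1/\lambda$ of $q$. The expected number of points of $S\cap B(q,t)$ for which this fails is $o(t^k)$, while w.h.p. there are $\Omega(t^k)$ points in the ball. The theorem follows from Markov's inequality and (1). □

The next two theorems determine the best exponent for any splitting method.

**Theorem 5.2.** *In the model of Section 3, with $n\ge d^{2k}$, w.h.p. every kd-tree for $S$ with the given root cube has cost $\Omega(d^{k/(k+2)}/\lambda^4)$. Empty leaves are allowed and are counted.*

**Proof** Let $t=d^{1/(k+2)}$. W.h.p. $B(q,t)$ contains $\Omega(t^k)$ data points. If all their leaves meet the nearest neighbor ball, we are done. Otherwise let $x$ be one whose leaf does not, and let $\mu$ be the first node on the path to $x$ whose cell misses the ball.

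This cell contains $x$. So each coordinate contributes at most $(x_i-q_i)^2\le\lambda^2t^2/d$ to its squared distance from $q$, which exceeds $\lambda^{-2}$ by (1). At least $d/(\lambda^4t^2)=t^k/\lambda^4$ of its faces therefore separate it from $q$. These faces were created at distinct proper ancestors of $\mu$, all of which meet the ball. At each such ancestor, the child on the side of $q$ is as close to $q$ as the ancestor is. The subtrees of these children are disjoint, and each has a leaf that meets the ball. □

The bound is attained by a method that slides fewer faces, but slides them at every level that matters. It uses the values of $n$, $k$ and $d$, but needs no knowledge of $F$ or $q$. Let $\sigma$ be the last level with $L_\sigma\ge\lambda^2\sqrt d$, and let $\sigma'$ be the last level with $L_{\sigma'}\ge d^{1/(k+2)}$.

**Scheduled sliding:** Follow the steps of Section 3. If the hyperplane separates the points of the node, cut there. If not, leave the cell unchanged and replace the box by the half containing the points. At the end of each level $\ell\in[\sigma,\sigma']$, let $m_\ell=\lceil\lambda^6d/L_\ell^2\rceil$. Each node then slides its lower faces in coordinates $1,\ldots,m_\ell$ in turn, peeling its lowest point each time, for as long as it has at least two points.

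For large $d$ we have $\lambda\le m_\ell=O(\lambda^6d^{k/(k+2)})\le d$. The tree has exactly $n$ leaves.

**Theorem 5.3.** *In the model of Section 3, with $n\ge d^{2k}$, w.h.p. the cost under scheduled sliding is $O(\lambda^{2k+6}d^{k/(k+2)})$.*

**Proof** We again count live nodes, those whose cells meet $B(q,\lambda)$. With probability at least $1-2/\lambda$, no level-$\sigma$ hyperplane meets this ball, and by (1) the ball contains a data point. So just before the first slides only one unsplit node is live, and it holds the points of the level-$\sigma$ cube of $q$. It makes at most $m_\sigma$ slides at level $\sigma$. As in Section 4, w.h.p. all its points satisfy $Q_\ell(x)\subseteq B(x,\lambda L_\ell)$ for $\sigma\le\ell\le\sigma'$.

Consider a descendant that has at least two points after the slides of level $\ell$. Suppose that it holds a point $x$ with $|x-q|>4\lambda L_\ell$. Apply Lemma 3.1(b) with $m=m_\ell$ to a cone containing $x-q$. As in the proof of Theorem 4.1, each of the resulting $cm_\ell$ faces lies at least $|u_i||x-q|/4\ge\lambda L_\ell/\sqrt d$ above $q$. The squared distance from $q$ to the cell is at least $c\lambda^8$, so the node is not live.

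Hence the live nodes that remain to be split after level $\ell$ hold only points of $B_F(q,4\lambda L_\ell)$. By Lemma 3.2(b) and a union bound over $O(\Lambda)$ levels, w.h.p. each of these balls meets $O(\lambda^{2k})$ cubes of level $\ell+1$. For $\ell<\sigma'$, these nodes and their descendants therefore make $O(\lambda^{2k})$ grid cuts and $O(\lambda^{2k}m_{\ell+1})$ slides during level $\ell+1$. The $m_\ell$ increase geometrically, so the total is $O(\lambda^{2k+6}d^{k/(k+2)})$.

After level $\sigma'$, the number of live nodes split is at most $|S\cap B(q,4\lambda L_{\sigma'})|$. W.h.p. this is $O(\lambda^{k+1}d^{k/(k+2)})$. □

## 6 Scope of the Results

Theorem 4.1 describes the typical cost. We have not shown that the expected cost is equally small, since rare queries might dominate it. The theorem covers large fixed powers of $d$ and the limit $n\to\infty$ considered in [MM01], but not every rate of growth in between. Its proof relies on the canonical grid, so it says nothing about the plain sliding-midpoint method. Like [MM01], we count leaves and omit the time spent descending to them. All our bounds are asymptotic in $d$, and we make no claim about their accuracy in the dimensions used in the experiments of [MM01].
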